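\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\DP}{\mathcal{DP}}
\newcommand{\Rh}{\R_{\mathsf{har}}}
\newcommand{\fs}[1]{\mathsf{#1}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\sub}{\trianglelefteq_{\#}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\Lft}{Left}
\DeclareMathOperator{\Rgt}{Right}
\DeclareMathOperator{\Proc}{Proc}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\np}{np}
\DeclareMathOperator{\dpp}{dp}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\stake}{st}

\title{A Weighted Chain Criterion for Almost-Sure Innermost Termination of
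Probabilistic Term Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Weighted Chain Criterion for iAST of PTRSs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kassing, Dollase, and Giesl characterized almost-sure innermost termination (iAST) of
probabilistic term rewrite systems by annotated dependency pairs. Their criterion asks
that all (possibly infinite) chain \emph{trees} converge with probability~1. We replace
it by a criterion on \emph{single chains} that is exact for every finite system. A system
is iAST iff the paths from each call can be given weights that do not grow in expectation
in any step, such that no infinite chain has bounded \emph{load}. The load of a path is
its weight plus the weights of the parallel calls that it has left behind. A variant gives
the exact supremum of the non-termination probabilities of chain trees. Without nested
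recursion, chains of ordinary dependency pairs suffice. For non-overlapping systems,
nested calls can be separated too, after labeling them with their results. The criterion
yields a strictly stronger framework: it proves iAST of a three-rule system that, as we
show, no combination of the nine processors of Kassing, Dollase, and Giesl can handle.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dependency pairs (DPs) \cite{AG00,GTSF06} underlie most automatic termination proofs for
term rewrite systems (TRSs). Their basis is the \emph{chain criterion}: a TRS terminates
iff there is no infinite chain of function calls. So one can follow one call at a time
and ignore its context.

For probabilistic TRSs (PTRSs) \cite{BG05,ADY20}, the corresponding property is
\emph{almost-sure termination} (AST), i.e., termination with probability~1 however the
non-determinism is resolved. For imperative programs and Markov chains, AST can be proved
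by supermartingales \cite{MMKK18}, and complete rules of this kind are known
\cite{MS24,AGIR26}. They need a function on the entire program state. For PTRSs,
interpretations of entire terms characterize the stronger property of bounded expected
runtime \cite{ADY20}, and techniques to disprove AST were given in \cite{KNSG26}.

DPs were first applied to innermost AST (iAST) in \cite{KG23}. Kassing, Dollase, and Giesl
\cite{KDG24} then introduced \emph{annotated dependency pairs} (ADPs) and proved that a
PTRS is iAST iff its ADPs are. This approach was later extended to full rewriting with
non-duplicating rules, and to more general interpretations and the subterm criterion
\cite{KG24,KG25}. In all these versions, chains are replaced by \emph{chain trees}. A
chain tree keeps all pending calls in one term, and one has to show that the
probabilities of its leaves sum to~1. So the criterion translates iAST into another
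problem of the same kind. It is complete in the sense that nothing is lost in this
translation, but this does not mean that every iAST system has a proof.

In this paper, we characterize iAST of all finite PTRSs without chain trees
(Thm.~\ref{thm:main}). The probabilities occur only in a linear inequality for single
rewrite steps. The remaining condition has the classical form: there is no infinite chain
of a certain kind. We then show that the processors of \cite{KDG24} are incomplete as a
proof system, even for a non-overlapping PTRS with three rules
(Thm.~\ref{thm:incomplete}), whereas one new processor solves every ADP problem that is
iAST (Thm.~\ref{thm:proc}). Our chains are the ordinary chains of \cite{AG00} if the PTRS
has no nested recursion (Cor.~\ref{cor:flat}). For non-overlapping PTRSs, we separate
nested calls as well (Thm.~\ref{thm:nested}). Only for PTRSs that are both overlapping
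and nested recursive do nested calls have to stay together. Our completeness results
assert that suitable weights exist. They do not provide an algorithm to find them.

The main idea comes from probability theory. Without branching and non-determinism, our
criterion is an instance of Ville's theorem \cite{Vil39} that an event is null iff some
non-negative supermartingale is unbounded on it. For branching, the closest results we
know are those of Lyons \cite{Lyo92} and of Benjamini, Pemantle, and Peres \cite{BPP95},
who compare percolation and hitting probabilities with capacities. Our load plays the
role of a potential, and requiring it to be unbounded is analogous to Evans' description
of sets of capacity zero \cite{Eva36}. These results do not cover non-determinism or the
two kinds of steps in a chain, and our proofs do not use them.

We recall ADPs in Sect.~\ref{sec:adp} and present the new criterion in
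Sect.~\ref{sec:chains}. In Sect.~\ref{sec:framework} we turn it into a processor and
compare it with the existing ones. Sect.~\ref{sec:nested} deals with nested calls. The
proofs are in App.~\ref{app}.

\section{The ADP Framework}\label{sec:adp}

We use the definitions of \cite{KDG24}, over a finite signature and a countable set of
variables. A \emph{PTRS} $\R$ is a finite set of rules
$\ell\to\{p_1:r_1,\ldots,p_k:r_k\}$, where the $p_j>0$ sum to~1, $\ell$ is not a variable,
and all variables of the $r_j$ occur in $\ell$. The roots of left-hand sides are the
\emph{defined} symbols. A \emph{call} is an instance of a left-hand side whose proper
subterms are normal forms, and an innermost step rewrites a call. $\R$ is \emph{iAST} if
in every tree of innermost steps, the probabilities of the leaves sum to~1.

Each defined symbol $\fs f$ has an \emph{annotated} copy $\fs f^\#$, also written $\fs F$.
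The term $t^\#$ results from $t$ by annotating its root, and $\flat$ erases all
annotations. We write $t\sub s$ if $t=\flat(s|_\pi)$ for an annotated position $\pi$ of
$s$. Sums over $t\sub s$ range over these positions. An \emph{ADP}
$\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m$ is a rule whose right-hand sides may contain
annotations, with a flag $m\in\{\fs{true},\fs{false}\}$. An \emph{ADP problem} $\PP$ is a
finite set of ADPs. The problem $\DP(\R)$ results from $\R$ by annotating all defined
symbols in right-hand sides and setting all flags to $\fs{true}$.

\begin{definition}[Rewriting with ADPs, Chain Trees]\label{def:adp}
Let $\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m\in\PP$ and let $\flat(s|_\pi)=\ell\sigma$ be a
call. Then $s\hookrightarrow\{p_1:s_1,\ldots,p_k:s_k\}$, where
\begin{itemize}
\item $s_j=s[r_j\sigma]_\pi$ if $\pi$ is annotated in $s$ (a \emph{$\pp$-step}),
\item $s_j=s[\flat(r_j)\sigma]_\pi$ otherwise (an \emph{$\rr$-step}),
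\end{itemize}
except that for $m=\fs{false}$, the annotations strictly above $\pi$ are erased as well.
A \emph{chain tree} $\T$ is a tree of such steps in which every infinite branch has
infinitely many $\pp$-steps. The probability of a node is the product of the
probabilities on the way to it, and $|\T|$ is the total probability of the leaves (which
need not be normal forms). Let
\[
\Div(s)=\sup\{\,1-|\T| \mid \T \text{ is a chain tree with root } s\,\}.
\]
$\PP$ is \emph{iAST} if $\Div(s)=0$ for all annotated terms $s$.
\end{definition}

Part (a) of the next theorem is the main result of \cite{KDG24}, and (b) is the Starting
Lemma from the appendix of that paper.

\begin{theorem}[Chain Criterion of \cite{KDG24}]\label{thm:old}
(a) A PTRS $\R$ is iAST iff $\DP(\R)$ is iAST.
(b) An ADP problem is iAST iff $\Div(c^\#)=0$ for all calls $c$.
\end{theorem}

A \emph{processor} maps an ADP problem $\PP$ to a finite set of ADP problems. It is
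\emph{sound} if iAST of all these problems implies iAST of $\PP$, and \emph{complete} if
the converse holds. A proof for $\R$ starts with $\DP(\R)$ and applies sound processors
until no annotation is left. There are nine processors in \cite{KDG24}: dependency graph,
usable terms, usable rules, reduction pair, probability removal, rewriting,
instantiation, forward instantiation, and rule overlap instantiation. The reduction pair
processor does the quantitative work. It measures a term $s$ by the natural number
$\sum_{t\sub s}\Pol(t^\#)$, for a multilinear polynomial interpretation $\Pol$. Its
conditions ensure that this measure never grows in expectation, and it erases the
annotations of ADPs for which some outcome is strictly decreasing.

Every ADP problem $\PP$ also has ordinary DPs and rules. The set $\dpp(\PP)$ contains
$\ell^\#\to t^\#$ for all ADPs $\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m$ and all $t\sub r_j$.
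The TRS $\np(\PP)$ contains $\ell\to\flat(r_j)$ for all ADPs with $m=\fs{true}$. An
\emph{ordinary chain} is a sequence of root steps with $\dpp(\PP)$, separated by finitely
many steps with $\np(\PP)$, where each redex is a call up to its annotation.

\section{Weighted Chains}\label{sec:chains}

The following example shows what a measure with values in $\mathbb N$ cannot express.

\begin{example}\label{ex:har}
Let $\Rh$ be the following non-overlapping PTRS, where $\fs s^2(x)$ stands for
$\fs s(\fs s(x))$.
\begin{align}
\fs f(\fs s(x)) &\to \{\tfrac12:\fs d(\,\fs f(\fs s^2(x)),\ \fs f(\fs s^2(x)),\
   \fs f(\fs g(\fs s^2(\fs 0),x))\,),\ \ \tfrac12:\fs 0\}\label{r1}\\
\fs g(\fs s(x),\fs s(y)) &\to \{\tfrac12:\fs g(x,\fs s^2(y)),\ \
   \tfrac12:\fs g(\fs s^2(x),y)\}\label{r2}\\
\fs g(\fs s(x),\fs 0) &\to \{1:\fs s(x)\}\label{r3}
\end{align}
We identify $n\in\mathbb N$ with $\fs s^n(\fs 0)$. The $\fs g$-rules describe a gambler's
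ruin: $\fs g(a,b)$ returns $a+b$ with probability $\frac a{a+b}$, and gets stuck
otherwise. So for $n\ge1$, $\fs f(n)$ calls $\fs f(n+1)$ on average $1+\frac1{n+1}$
times. When starting with $\fs f(1)$, the expected number of calls $\fs f(n)$ is
$\frac{n+1}2$. Hence, an additive measure that does not grow in expectation must tend to
$0$ on $\fs F(n)$. Nevertheless, we will see that $\Rh$ is iAST. (That means alone do not
determine extinction is well known for branching processes with infinitely many types,
see \cite{BH17}.)
\end{example}

Thus, we allow real weights that may tend to $0$. Then a strict decrease is no longer
useful, and we need another notion of progress. We first split terms into parts that are
evaluated independently.

\begin{definition}[Threads, Paths, Chains]\label{def:chain}
Let $\PP$ be an ADP problem. A \emph{thread} is an annotated term whose root is
annotated. The list $\thr(s)$ consists of the subterms of $s$ at its topmost annotated
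positions, from left to right. A \emph{move} $M$ of a thread $t$ is a step
$t\hookrightarrow\{p_1:s_1,\ldots,p_k:s_k\}$, given by a position and an ADP. Its $j$-th
\emph{outcome} is the list $\thr(s_j)=(t_{j,1},\ldots,t_{j,n_j})$, and the triple
$(M,j,i)$ \emph{leads} from $t$ to $t_{j,i}$.

A \emph{path} from $t$ is a finite or infinite sequence of triples, where the first starts
in $t$ and each further one starts in the thread that its predecessor leads to. We write
$\eps$ for the empty path and $\last(u)$ for the thread reached by a finite path $u$. An
\emph{infinite chain} is a path with infinitely many $\pp$-steps.
\end{definition}

If the move $M$ of $\last(u)$ is clear, we write $u_{j,i}$ for $u$ extended by $(M,j,i)$.
So a path selects one outcome and one thread in that outcome. It \emph{leaves behind} the
other threads of the \emph{same} outcome.

\begin{definition}[Weightings, Load, Certificates]\label{def:weight}
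A \emph{weighting} for a thread $t$ maps each finite path $u$ from $t$ to a real number
$W(u)\ge0$, such that for every $u$ and every move of $\last(u)$,
\begin{equation}\label{eq:W}
W(u)\ \ge\ \sum\nolimits_j p_j\cdot\sum\nolimits_i W(u_{j,i}).
\end{equation}
Let $\Lft(\eps)=\Rgt(\eps)=0$ and
\[
\Lft(u_{j,i})=\Lft(u)+\sum_{h<i}W(u_{j,h}),\qquad
\Rgt(u_{j,i})=\Rgt(u)+\sum_{h>i}W(u_{j,h}).
\]
The \emph{load} of $u$ is $\Lft(u)+W(u)+\Rgt(u)$. An infinite chain has \emph{bounded
load} if the loads of its finite prefixes are bounded. We call $W$
\begin{itemize}
\item a \emph{certificate} if no infinite chain from $t$ has bounded load,
\item \emph{covering} if every infinite chain from $t$ has a prefix $u$ with
  $W(u)+\Rgt(u)\ge1$.
\end{itemize}
\end{definition}

Inequality \eqref{eq:W} is the weak decrease that is familiar from the reduction pair
processor. There is no strict decrease and no lower bound on the weights.

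\begin{theorem}[Weighted Chain Criterion]\label{thm:main}
Let $\PP$ be an ADP problem and let $t$ be a thread.
\begin{itemize}
\item[(a)] $\Div(t)=\inf\{\,W(\eps)\mid W\text{ is a covering weighting for }t\,\}$.
\item[(b)] $\Div(t)=0$ iff $t$ has a certificate.
\item[(c)] $\PP$ is iAST iff $c^\#$ has a certificate for every call $c$. In particular,
  a PTRS $\R$ is iAST iff this holds for $\DP(\R)$.
\end{itemize}
\end{theorem}

To see why such a criterion can be sound, suppose that the threads are evaluated from left
to right. When we reach the end of a path $u$, the threads left behind on its right are
still waiting. So the total weight of the term is at least $W(u)+\Rgt(u)$, and by
\eqref{eq:W} it is unlikely to become large. Evaluation from right to left gives the
same for $\Lft(u)$. However, a chain tree may interleave the threads arbitrarily, and then
its total weight can stay small although the loads are large. Therefore, the proof uses a
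product of the form $1-\prod(1-\varphi)$ over all threads instead of the sum of their
weights.

If all probabilities are~1, then \eqref{eq:W} implies that the load never grows along a
path. In this case, Thm.~\ref{thm:main} just requires the absence of infinite chains. In
general, weights must be allowed to depend on the path. For
$\fs a\to\{\frac12:\fs A,\frac12:\fs b\}^{\fs{true}}$, the only infinite chain stays in
$\fs A$ and leaves nothing behind. Here, one obtains a certificate by giving the path of
length $n$ the weight $2^n$.

We call $\PP$ \emph{flat} if no right-hand side has one annotation below another. Then all
threads reachable from $c^\#$ are annotated only at the root. Along a path, a $\pp$-step
applies one pair from $\dpp(\PP)$ and an $\rr$-step applies one rule from $\np(\PP)$.
(An $\rr$-step with the flag $\fs{false}$ leaves no thread.) So for flat problems,
\emph{the infinite chains of Def.~\ref{def:chain} are the ordinary ones}.

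A PTRS has \emph{nested recursion} if a right-hand side of some $f$-rule contains two
occurrences, one below the other, of symbols that are mutually recursive with $f$ (this
includes $f$ itself). After the dependency graph and the usable terms processor, an
$f$-rule only has annotations on symbols that are mutually recursive with $f$. Both
processors are sound and complete \cite{KDG24}, which gives the following.

\begin{corollary}[Ordinary Chains]\label{cor:flat}
Let $\R$ be a (possibly overlapping) PTRS without nested recursion. Applying the
dependency graph and then the usable terms processor to $\DP(\R)$ yields flat problems.
$\R$ is iAST iff for each of them and each call $c$, there is a weighting for $c^\#$
under which no infinite ordinary chain has bounded load.
\end{corollary}

\begin{example}\label{ex:har2}
For $\Rh$ we obtain two flat problems. In the first, only \eqref{r2} has annotations. It
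is solved by the usable rules processor, followed by the reduction pair processor with
$\Pol(\fs G(x,y))=x$ and $\Pol(\fs s(x))=x+1$. The second consists of \eqref{r2} and
\eqref{r3} without annotations, and
\[
\fs f(\fs s(x)) \to \{\tfrac12:\fs d(\fs F(\fs s^2(x)),\fs F(\fs s^2(x)),
   \fs F(\fs g(\fs s^2(\fs 0),x))),\ \tfrac12:\fs 0\}^{\fs{true}}.
\]
Here, calls of $\fs g$ start no infinite chain. A call of $\fs f$ has the form
$\fs f(\fs s^n(e))$, where $n\ge1$ and $e$ is a normal form whose root is not $\fs s$. We
let the weight of a path depend only on its last thread:
\[
\fs F(\fs s^m(e))\ \mapsto\ \frac1{m+1},\qquad\quad
\fs F(\fs g(\fs s^a(\fs 0),\fs s^b(e)))\ \mapsto\ \frac a{(a+b)(a+b+1)}.
\]
Then \eqref{eq:W} holds with equality. For $\pp$-steps, we have
$\frac1{m+1}=\frac12\bigl(\frac2{m+2}+\frac2{(m+1)(m+2)}\bigr)$. Rule \eqref{r2} preserves
$a+b$ and the expected value of $a$. For \eqref{r3}, we have
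$\frac a{a(a+1)}=\frac1{a+1}$.

The $\pp$-steps of an infinite chain take place at $\fs F(\fs s^m(e))$ for
$m=n,n+1,\ldots$ Each of them leaves behind at least one of the two threads
$\fs F(\fs s^{m+1}(e))$. Since $\sum_m\frac1{m+2}$ diverges, no infinite chain has bounded
load. Hence, $\Rh$ is iAST.
\end{example}

\section{The Weighted ADP Framework}\label{sec:framework}

For modular proofs, a weighting should only have to deal with some of the chains. The
remaining ones are passed on to the next processor.

\begin{theorem}[Weighted Chain Processor]\label{thm:proc}
Let $\PP'$ result from the ADP problem $\PP$ in one of the following ways.
\begin{itemize}
\item[(1)] $\PP'=(\PP\setminus\SSS)\cup\flat(\SSS)$ for some $\SSS\subseteq\PP$. Here, a
  step of a path is called \emph{removed} if it is a $\pp$-step with an ADP from $\SSS$.
\item[(2)] $\PP$ is flat, and arbitrary annotations of its right-hand sides are erased.
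  Here, a step is called \emph{removed} if it is a $\pp$-step that leads to the thread at
  one of these annotations.
\end{itemize}
Suppose that for every call $c$, there is a weighting for $c^\#$ (w.r.t.\ $\PP$) under
which no chain with infinitely many removed steps has bounded load. Then
$\Proc_{\mathtt{WC}}(\PP)=\{\PP'\}$ is sound and complete. Moreover, if $\PP$ is iAST,
then this processor is applicable with $\SSS=\PP$.
\end{theorem}

Already the weighting $W=0$ is useful. With it, Case (2) accepts any non-probabilistic
proof that certain DPs occur only finitely often in ordinary chains. In particular, flat
problems can be simplified by orders that have no notion of expected value, such as path
orders. Recall that a \emph{reduction pair} $(\succsim,\succ)$ consists of a quasi-order
closed under contexts and substitutions and a well-founded order closed under
substitutions, with ${\succsim}\circ{\succ}\circ{\succsim}\subseteq{\succ}$.

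\begin{corollary}[Classical Reduction Pairs]\label{cor:rp}
Let $\PP$ be flat and let $(\succsim,\succ)$ be a reduction pair with
$\np(\PP)\subseteq{\succsim}$ and $\dpp(\PP)\subseteq{\succsim}\cup{\succ}$. Then erasing
the annotations of all DPs in $\succ$ is sound and complete.
\end{corollary}

The new processor cannot be replaced by those of \cite{KDG24}, not even with the help of
their transformations.

\begin{theorem}[Incompleteness of the Processors of \cite{KDG24}]\label{thm:incomplete}
The PTRS $\Rh$ is iAST, but there is no finite proof of this with the nine processors of
\cite{KDG24}.
\end{theorem}

The reason is not the restriction to polynomials. The proof covers every variant of the
reduction pair processor that is based on a map $[\cdot]$ from ground terms $t^\#$ to
$\mathbb N$ with the following properties.
\begin{itemize}
\item[(M1)] $[t^\#]\ge\sum_jp_j\cdot[t_j^\#]$ for every $\rr$-step
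  $t^\#\hookrightarrow\{p_1:t_1^\#,\ldots,p_k:t_k^\#\}$ with the flag $\fs{true}$.
\item[(M2)] $[\ell^\#\sigma]\ge\sum_jp_j\cdot\sum_{t\sub r_j}[t^\#\sigma]$ for every ADP
  $\ell\to\{p_1:r_1,\ldots,p_k:r_k\}^m$ and every ground call $\ell\sigma$.
\item[(M3)] An ADP loses annotations only if $[\ell^\#\sigma]>0$ for all its ground calls
  $\ell\sigma$.
\end{itemize}
For $[\cdot]=\Pol$, these follow from Conditions (1)--(3) of the reduction pair processor
in \cite{KDG24}, together with weak monotonicity and multilinearity.

\section{Separating Nested Calls}\label{sec:nested}

If $\PP$ is not flat, then a thread may contain several annotations. One cannot simply
split such a thread further.

\begin{example}\label{ex:nested}
Consider the rules $\fs a\to\{1:\fs h(\fs g)\}$,
$\fs g\to\{\frac12:\fs b,\frac12:\fs k(\fs a)\}$, and $\fs h(\fs b)\to\{1:\fs a\}$. The
term $\fs a$ has no normal form. Now suppose that we treated $\fs H(\fs G)$ as two threads
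$\fs H(\fs g)$ and $\fs G$. Give these the weight $\frac12$, give $\fs A$ and
$\fs H(\fs b)$ the weight~1, and give all $\fs H(\fs k(\ldots))$ the weight~0. Then
\eqref{eq:W} holds, and every infinite chain leaves behind the weight $\frac12$ infinitely
often. So we would wrongly conclude iAST. The two threads are not independent: the outer
one recurses exactly if the inner one does not.
\end{example}

An outer call depends on an inner one only via the result of the latter. For
non-overlapping PTRSs, we can remove this dependency by guessing the results in advance.
The idea of conditioning a call on its result is taken from the translation of
probabilistic pushdown automata into stateless ones \cite{BKKV15}. As in semantic labeling
\cite{Zan95}, we take the results from a model. So one need not know that they are
actually computed.

Let $\R$ be non-overlapping. A \emph{valuation} of a term $s$ maps each position $\pi$ of
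$s$ to a normal form $\rho(\pi)$, subject to the following condition. Let
$c_\pi=f(\rho(\pi.1),\ldots,\rho(\pi.n))$ if $s|_\pi=f(s_1,\ldots,s_n)$, and let
$c_\pi=s|_\pi$ if $s|_\pi$ is a variable. If $c_\pi$ is a normal form, then
$\rho(\pi)=c_\pi$. Otherwise, $c_\pi$ is a call, $\rho(\pi)$ is arbitrary, and $\pi$ is a
\emph{call position} of $\rho$. The \emph{result} of $\rho$ is its value at the root.

\begin{definition}[Models, Labeled Calls]\label{def:model}
Let $\mu$ assign to each call $c$ a probability distribution $\mu_c$ on normal forms. For
a valuation $\rho$, let $\mu(\rho)=\prod_\pi\mu_{c_\pi}(\rho(\pi))$, where $\pi$ ranges
over the call positions. We call $\mu$ a \emph{model} of $\R$ if for every call $c$, with
its unique step $c\to\{p_1:s_1,\ldots,p_k:s_k\}$, and every normal form $e$,
\begin{equation}\label{eq:model}
\mu_c(e)=\sum_{j=1}^k\ \ \sum_{\rho\text{ valuation of }s_j\text{ with result }e}
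p_j\cdot\mu(\rho).
\end{equation}
A \emph{labeled call} is a pair $(c,e)$ with $\mu_c(e)>0$. It has exactly one move, which
counts as a $\pp$-step. This move has one outcome for each positive summand $(j,\rho)$ of
\eqref{eq:model}. The outcome has the probability $p_j\cdot\mu(\rho)/\mu_c(e)$, and it
lists the pairs $(c_\pi,\rho(\pi))$ for all call positions $\pi$ of $\rho$ in post-order.
Paths, infinite chains, and certificates for labeled calls are defined as for threads.
\end{definition}

If $c=\ell\sigma$ and $s_j=r_j\sigma$, then every call position is a position of a defined
symbol in $r_j$. So each step of a path applies one ordinary DP and replaces the calls in
its arguments by their guessed results. Nested calls now contribute to the load just like
parallel ones.

\begin{theorem}[Weighted Chain Criterion for Labeled Calls]\label{thm:nested}
Let $\R$ be a non-overlapping PTRS. If $\R$ is iAST, then it has a model. For any model of
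$\R$, the PTRS $\R$ is iAST iff every labeled call has a certificate.
\end{theorem}

\begin{example}
For the rule $\fs g(x)\to\{\frac12:\fs g(\fs g(x)),\frac12:x\}$, a model is given by
$\mu_{\fs g(e)}(e)=1$. The move of $(\fs g(e),e)$ yields two copies of $(\fs g(e),e)$ or
the empty list, each with probability $\frac12$. So $W=1$ is a weighting. Every step of a
path leaves behind the weight~1, and thus the rule is iAST.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We showed that iAST of an arbitrary finite PTRS is equivalent to a linear inequality for
single steps together with the absence of infinite chains of bounded load. The resulting
processor makes the ADP framework complete as a proof system if arbitrary weightings are
admitted, whereas the processors of \cite{KDG24} fail on $\Rh$.

We have not implemented the processor. Cor.~\ref{cor:rp} can use existing searches for
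reduction pairs, and Ex.~\ref{ex:har2} suggests rational functions as templates for
weights. We also leave open whether nested calls can be separated without loss for
overlapping PTRSs. There, the choices made in one argument of a call may depend on random
outcomes in another argument, and a model does not record this.

\begin{thebibliography}{99}

\bibitem{AGIR26} Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete
$\omega$-regular supermartingale certificates. arXiv:2605.21134 (2026)

\bibitem{AG00} Arts, T., Giesl, J.: Termination of term rewriting using dependency pairs.
Theor. Comput. Sci. \textbf{236}, 133--178 (2000)

\bibitem{ADY20} Avanzini, M., Dal Lago, U., Yamada, A.: On probabilistic term rewriting.
Sci. Comput. Program. \textbf{185} (2020)

\bibitem{BPP95} Benjamini, I., Pemantle, R., Peres, Y.: Martin capacity for Markov chains.
Ann. Probab. \textbf{23}(3), 1332--1346 (1995)

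\bibitem{BG05} Bournez, O., Garnier, F.: Proving positive almost-sure termination. In:
Proc. RTA (2005)

\bibitem{BH17} Braunsteins, P., Hautphenne, S.: Extinction in lower Hessenberg branching
processes with countably many types. arXiv:1706.02919 (2017)

\bibitem{BKKV15} Br\'azdil, T., Kiefer, S., Ku\v{c}era, A., Huta\v{r}ov\'a
Va\v{r}ekov\'a, I.: Runtime analysis of probabilistic programs with unbounded recursion.
J. Comput. Syst. Sci. \textbf{81}(1) (2015)

\bibitem{DS65} Dubins, L.E., Savage, L.J.: How to Gamble If You Must. McGraw-Hill (1965)

\bibitem{Eva36} Evans, G.C.: Potentials and positively infinite singularities of harmonic
functions. Monatsh. Math. Phys. \textbf{43} (1936)

\bibitem{GTSF06} Giesl, J., Thiemann, R., Schneider-Kamp, P., Falke, S.: Mechanizing and
improving dependency pairs. J. Autom. Reason. \textbf{37}(3) (2006)

\bibitem{KDG24} Kassing, J.-C., Dollase, S., Giesl, J.: A complete dependency pair
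framework for almost-sure innermost termination of probabilistic term rewriting. In:
Proc. FLOPS (2024). We refer to the version with appendices, arXiv:2309.00344

\bibitem{KFG24} Kassing, J.-C., Frohn, F., Giesl, J.: From innermost to full almost-sure
termination of probabilistic term rewriting. In: Proc. FoSSaCS (2024). Numbering as in
arXiv:2310.06121

\bibitem{KG23} Kassing, J.-C., Giesl, J.: Proving almost-sure innermost termination of
probabilistic term rewriting using dependency pairs. In: Proc. CADE (2023).
arXiv:2305.11741

\bibitem{KG24} Kassing, J.-C., Giesl, J.: Annotated dependency pairs for full almost-sure
termination of probabilistic term rewriting. arXiv:2408.06768 (2024)

\bibitem{KG25} Kassing, J.-C., Giesl, J.: The annotated dependency pair framework for
almost-sure termination of probabilistic term rewriting. arXiv:2412.20220

\bibitem{KNSG26} Kassing, J.-C., Nagel, H., Schlecht, A., Giesl, J.: Disproving (positive)
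almost-sure termination of probabilistic term rewriting via random walks.
arXiv:2602.16522 (2026)

\bibitem{Lyo92} Lyons, R.: Random walks, capacity and percolation on trees. Ann. Probab.
\textbf{20}, 2043--2088 (1992)

\bibitem{MS24} Majumdar, R., Sathiyanarayana, V.R.: Sound and complete proof rules for
probabilistic termination. arXiv:2404.19724 (2024)

\bibitem{MMKK18} McIver, A., Morgan, C., Kaminski, B.L., Katoen, J.-P.: A new proof rule
for almost-sure termination. Proc. ACM Program. Lang. \textbf{2}(POPL) (2018)

\bibitem{Vil39} Ville, J.: \'Etude critique de la notion de collectif. Gauthier-Villars
(1939)

\bibitem{Zan95} Zantema, H.: Termination of term rewriting by semantic labelling. Fundam.
Inform. \textbf{24} (1995)

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

We first prove the criterion in a setting that covers both threads and labeled calls.
Then we derive the theorems in the order in which they were stated.

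\subsection{Branching Systems}

A \emph{branching system} consists of a set of \emph{states}, each with a set of
\emph{moves}. A move is either a $\pp$-move or an $\rr$-move. It has at most countably
many \emph{outcomes} $X_j=(x_{j,1},\ldots,x_{j,n_j})$, which are finite lists of states,
with probabilities $p_j>0$ that sum to~1. We require a size $|x|\in\{1,2,\ldots\}$ for
each state $x$ such that
\begin{equation}\label{eq:size}
\textstyle\sum_i|x_{j,i}|\le|x|\qquad\text{for every outcome $X_j$ of every $\rr$-move of
$x$.}
\end{equation}
Paths, infinite chains, and all notions of Def.~\ref{def:weight} carry over. Let $\cov(x)$
be the infimum of $W(\eps)$ over the covering weightings for $x$. The weighting that is
$1$ on $\eps$ and $0$ elsewhere is covering, so $\cov(x)\le1$.

A \emph{run tree} has nodes that carry a probability and a finite list of states, where
the root has probability~1. At an inner node, either one entry of the list is replaced
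according to one of its moves, with one child for each outcome, or the node is
\emph{idle}. An idle node distributes its probability among finitely many children, whose
lists result from its own by deleting zero or more entries. Every infinite branch must
contain infinitely many $\pp$-moves. A run tree \emph{from $x$} has the list $(x)$ at its
root. Following the probabilities from the root yields a random branch, which is infinite
with probability $1-|\T|$.

For $y_1,\ldots,y_n\in[0,1]$, let $\bigoplus_iy_i=1-\prod_i(1-y_i)$, which is $0$ for
$n=0$. This operation is associative. In each argument, it is affine, monotonic, and
1-Lipschitz.

\begin{lemma}[Upper Bound]\label{lem:upper}
Let $W$ be a weighting for $x$, let $\theta\in[0,1]$ and $N>0$, and let
$a(u)=\theta\cdot\Lft(u)+(1-\theta)\cdot\Rgt(u)$. If every infinite chain from $x$ has a
prefix $u$ with $W(u)+a(u)\ge N$, then $1-|\T|\le W(\eps)/N$ for every run tree $\T$
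from~$x$.
\end{lemma}

\begin{proof}
Call a finite path \emph{heavy} if it has a prefix $u$ (possibly the path itself) with
$W(u)+a(u)\ge N$. Let $\varphi(u)=1$ if $u$ is heavy, and
$\varphi(u)=W(u)/(N-a(u))\in[0,1)$ otherwise. Then $\varphi(\eps)\le W(\eps)/N$.

\smallskip\noindent\textbf{1. A local inequality.}
We show that for every $u$ and every move of $\last(u)$,
\begin{equation}\label{eq:local}
\textstyle\sum_jp_j\cdot\bigoplus_i\varphi(u_{j,i})\ \le\ \varphi(u).
\end{equation}
This is trivial if $u$ is heavy. Otherwise, let $B=N-a(u)>0$. Fix $j$ and let
$b_i=W(u_{j,i})$, $S=\sum_ib_i$, $L_i=\sum_{h<i}b_h$, and $R_i=\sum_{h>i}b_h$. By
\eqref{eq:W}, it suffices to show $\bigoplus_i\varphi(u_{j,i})\le S/B$, and for this we
may assume $S<B$.

Let $a_i=\theta L_i+(1-\theta)R_i$, so that $a(u_{j,i})=a(u)+a_i$. Since
$b_i+a_i\le S<B$, the path $u_{j,i}$ is not heavy. Hence, $1-\varphi(u_{j,i})=g_i(a_i)$,
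where
\[
g_i(\xi)=\frac{B-\xi-b_i}{B-\xi}\qquad\text{for }0\le\xi\le S-b_i.
\]
The function $\log g_i$ is concave, as its second derivative is
$(B-\xi)^{-2}-(B-\xi-b_i)^{-2}\le0$. Both $\prod_ig_i(L_i)$ and $\prod_ig_i(R_i)$
telescope to $(B-S)/B$. Thus,
\[
\prod\nolimits_ig_i(a_i)\ \ge\ \Bigl(\prod\nolimits_ig_i(L_i)\Bigr)^{\theta}
\Bigl(\prod\nolimits_ig_i(R_i)\Bigr)^{1-\theta}=\ 1-\frac SB,
\]
which proves \eqref{eq:local}.

\smallskip\noindent\textbf{2. A supermartingale.}
Each entry of a list in $\T$ has a \emph{history}, namely the path from $x$ that produced
it. For a node $v$, let $\Phi(v)=\bigoplus\varphi(u)$, where $u$ ranges over the histories
of its entries. At a move, $\Phi$ does not grow in expectation, by \eqref{eq:local} and
since $\bigoplus$ is associative, affine, and monotonic. At an idle node, it does not grow
at all. So $\Phi$ is a non-negative supermartingale along the random branch (kept constant
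after a leaf). By the maximal inequality for such supermartingales, the branch reaches a
node with $\Phi=1$ with probability at most $\varphi(\eps)$.

\smallskip\noindent\textbf{3. Every infinite branch reaches such a node.}
Fix an infinite branch. The histories of its entries form a tree $H$ under the prefix
order. It is finitely branching, because each entry is replaced at most once. Call
$u\in H$ \emph{active} if its entry is replaced by a $\pp$-move. There are infinitely many
active elements. For any $u\in H$, the minimal active elements that extend $u$ are
pairwise incomparable, and they are reached from $u$ by $\rr$-moves only. By
\eqref{eq:size}, there are at most $|\last(u)|$ of them. So the active elements form an
infinite, finitely branching forest with finitely many roots. K\H{o}nig's Lemma gives an
infinite chain all of whose finite prefixes are in $H$. By assumption, one of them is
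heavy, and $\Phi=1$ holds at a node where it is the history of an entry. \qed
\end{proof}

For the converse, we turn the absence of cheap covering weightings into a run tree. The
last step, which concatenates nearly optimal strategies, is a standard device from gambling
theory \cite{DS65}.

\begin{lemma}[Lower Bound]\label{lem:lower}
For every state $x$ and every $\delta>0$, there is a run tree $\T$ from $x$ without idle
nodes such that $1-|\T|\ge\cov(x)-\delta$.
\end{lemma}

\begin{proof}
For a function $w$ from states to $[0,1]$ and a move $M$, let $w^M=\cov$ if $M$ is a
$\pp$-move, and $w^M=w$ if $M$ is an $\rr$-move. Define $w_0=0$ and
\[
w_{n+1}(x)=\sup_{M\text{ move of }x}\ \sum\nolimits_jp_j\cdot
\bigoplus\nolimits_iw_n^M(x_{j,i}),
\]
where $\sup\emptyset=0$. The sequence $(w_n)$ is increasing. By monotone convergence, its
limit $w$ satisfies
\begin{equation}\label{eq:fix}
\textstyle w(x)\ge\sum_jp_j\cdot\bigoplus_iw^M(x_{j,i})\qquad\text{for every move $M$ of
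$x$.}
\end{equation}

\noindent\textbf{1. We have $\cov\le w$.}
For $y,z\in[0,1]$, write $y\rhd z$ if $y>z$ or $y=1$. We need two facts.
\begin{itemize}
\item[(i)] If $y\rhd\cov(x)$, then $x$ has a covering weighting with $W(\eps)=y$. This is
  clear for $y=1$. Otherwise, take one with $W(\eps)\le y$ and raise its value at $\eps$.
\item[(ii)] If $y\rhd w(x)$ and $M$ is a move of $x$, then there are
  $y_{j,i}\rhd w^M(x_{j,i})$ with $\sum_jp_j\cdot\bigoplus_iy_{j,i}\le y$. For $y=1$,
  take $y_{j,i}=1$. Otherwise, take $y_{j,i}=\min\{1,\,w^M(x_{j,i})+(y-w(x))/n_j\}$, and
  use \eqref{eq:fix} and the Lipschitz property.
\end{itemize}
Now let $y\rhd w(x)$. It suffices to construct a covering weighting for $x$ with
$W(\eps)=y$. Up to and including the first $\pp$-move of a path, we set
$W(u)=B(u)\cdot y(u)$ for numbers defined as follows. Let $B(\eps)=1$ and $y(\eps)=y$.
Suppose that $u$ consists of $\rr$-moves and $y(u)\rhd w(\last(u))$. For each move of
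$\last(u)$, choose the $y_{j,i}$ by applying (ii) to $y(u)$, and let
\[
y(u_{j,i})=y_{j,i},\qquad B(u_{j,i})=B(u)\cdot\prod\nolimits_{h>i}(1-y_{j,h}).
\]
By telescoping, for $0\le i\le n_j$ we have
\[
\sum\nolimits_{h>i}W(u_{j,h})=B(u)\cdot\Bigl(1-\prod\nolimits_{h>i}(1-y_{j,h})\Bigr).
\]
For $i=0$, this shows \eqref{eq:W} at $u$. For $i\ge1$, it shows that the equation
$B+\Rgt=1$ is passed on from $u$ to $u_{j,i}$.

After an $\rr$-move, we continue in the same way. After a $\pp$-move, (i) gives a covering
weighting $W'$ for $x_{j,i}$ with $W'(\eps)=y_{j,i}$. We set
$W(u_{j,i}\,v)=B(u_{j,i})\cdot W'(v)$ for all finite paths $v$ from $x_{j,i}$. So $W$ is a
weighting. Every infinite chain from $x$ consists of such a path $u_{j,i}$ and an infinite
chain from $x_{j,i}$. As $W'$ is covering, the value of $W+\Rgt$ on some prefix is at
least $\Rgt(u_{j,i})+B(u_{j,i})=1$. Hence, $W$ is covering.

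\smallskip\noindent\textbf{2. One round.}
For a list $X=(x_1,\ldots,x_n)$, let $\cov(X)=\bigoplus_i\cov(x_i)$. A \emph{round} for
$X$ is a run tree with the root $X$ that has no idle nodes and no infinite branches. Thus,
its leaves have total probability~1. A leaf is \emph{good} if the branch to it contains a
$\pp$-move. The \emph{value} of a leaf with the list $Y$ is $\cov(Y)$ if it is good, and
$0$ otherwise. The \emph{score} of a round is the expected value of its leaf. Let
$\score(X)$ be the supremum of the scores of all rounds for $X$.

Given rounds for $(x_1),\ldots,(x_n)$, we can execute them one after the other. This
yields a round for $X$ whose leaves are the tuples of their leaves, with the product
probabilities. The value of a tuple is at least the $\bigoplus$ of the values of its
components. Since $\bigoplus$ is affine in each argument and continuous,
\begin{equation}\label{eq:par}
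\textstyle\score(X)\ge\bigoplus_i\score((x_i)).
\end{equation}
Next, $\score((x))\ge w_n(x)$ holds for all $x$, by induction on $n$. Indeed, a single
$\pp$-move is a round with the score $\sum_jp_j\cdot\cov(X_j)$. An $\rr$-move followed by
nearly optimal rounds has a score arbitrarily close to $\sum_jp_j\cdot\score(X_j)$. By
\eqref{eq:par} and the induction hypothesis, this is at least
$\sum_jp_j\cdot\bigoplus_iw_n(x_{j,i})$. Together with Step~1 and \eqref{eq:par}, we obtain
$\score(X)\ge\cov(X)$ for all lists $X$.

\smallskip\noindent\textbf{3. Infinitely many rounds.}
Regard the root $(x)$ as the only good leaf of stage~$0$. In stage $n\ge1$, we attach to
each good leaf of stage $n-1$, with the list $X$, a round whose score is at least
$\cov(X)-\delta2^{-n}$. The good leaves of these rounds are the good leaves of stage $n$.
Every infinite branch of the resulting tree $\T$ passes through a good leaf of each stage,
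so $\T$ is a run tree.

Let $G_n$ be the sum of $p_v\cdot\cov(X_v)$ over the good leaves $v$ of stage $n$, where
$p_v$ and $X_v$ are the probability and the list of $v$. Then $G_0=\cov(x)$ and
$G_n\ge G_{n-1}-\delta2^{-n}$. So the random branch passes through a good leaf of stage
$n$ with probability at least $G_n\ge\cov(x)-\delta$. These events decrease with $n$, and
on their intersection the branch is infinite. \qed
\end{proof}

\begin{lemma}[Certificates]\label{lem:cert}
For a state $x$, the following are equivalent: (1)~$x$ has a certificate, (2)~$|\T|=1$ for
all run trees from $x$, (3)~$|\T|=1$ for all run trees from $x$ without idle nodes.
\end{lemma}

\begin{proof}
For $\theta=\frac12$, the number $W(u)+a(u)$ in Lemma~\ref{lem:upper} is at least half the
load of $u$. So for a certificate, that lemma applies with every $N$, and (1) implies (2).
Clearly, (2) implies (3).

If (3) holds, then $\cov(x)=0$ by Lemma~\ref{lem:lower}. Choose covering weightings $W_n$
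with $W_n(\eps)\le4^{-n}$, and let $W=\sum_{n\ge1}2^nW_n$. Then $W$ satisfies
\eqref{eq:W}. All its values are finite, since $W(\eps)\le1$ and
$W(u_{j,i})\le W(u)/p_j$. For each $n$, every infinite chain has a prefix with load at
least $2^n$. So $W$ is a certificate. \qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

Threads and their moves form a branching system, where $|t|$ is the number of annotations
in $t$. Condition \eqref{eq:size} holds because $\rr$-steps neither create nor copy
annotations: in Def.~\ref{def:adp}, the term $\flat(r_j)\sigma$ has none.

Replacing each term $s$ of a chain tree by $\thr(s)$ gives a run tree with the same
probabilities. To see this, consider a step of $s$ at a position $\pi$. If $\pi$ is at or
below a topmost annotated position $\tau$, then the step is a move of the thread
$s|_\tau$, performed in a context that has no annotation above $\tau$. In the list, this
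thread is replaced by the outcome of the move. Otherwise, it is an $\rr$-step that deletes
the threads below $\pi$ and keeps all others, so the node is idle. Conversely, every run
tree from $t$ without idle nodes arises from a chain tree with the root $t$, by performing
each move at the position of its thread.

Now Lemma~\ref{lem:upper} with $\theta=0$ and $N=1$ gives $\Div(t)\le\cov(t)$, and
Lemma~\ref{lem:lower} gives $\Div(t)\ge\cov(t)$. This is (a). The statement $\Div(t)=0$
follows from (2) of Lemma~\ref{lem:cert} and implies (3), which gives (b). Finally, (c)
follows from (b) and Thm.~\ref{thm:old}. \qed

\subsection{Proof of Thm.~\ref{thm:proc} and Cor.~\ref{cor:rp}}

\emph{Completeness.} Given a chain tree for $\PP'$, perform the same steps with the
corresponding ADPs of $\PP$. Every term then has at least its previous annotations, so
$\pp$-steps remain $\pp$-steps. We obtain a chain tree for $\PP$ with the same
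probabilities.

\smallskip\noindent\emph{Soundness.} Call a set of infinite chains from a thread
\emph{negligible} if there is a weighting under which none of them has bounded load.
\begin{itemize}
\item[(i)] A countable union of negligible sets from the same thread is negligible. To see
  this, scale the $n$-th weighting by a positive factor such that $W_n(\eps)\le2^{-n}$,
  and take the sum as in Lemma~\ref{lem:cert}.
\item[(ii)] If $u$ is a finite path and $C$ is a negligible set from $\last(u)$, then
  $\{u\gamma\mid\gamma\in C\}$ is negligible. Indeed, let $W'$ be a weighting for $C$.
  Define $W(uv)=W'(v)$, let $W$ be $W'(\eps)$ on the proper prefixes of $u$, and let it be
  $0$ on all other paths. Then $W$ is a weighting, and $uv$ has the same load as $v$.
\end{itemize}
Let $\PP'$ be iAST and let $t$ be any thread. By Thm.~\ref{thm:main}(b), $t$ has a
certificate $W'$ w.r.t.\ $\PP'$. Each $\PP$-path $u$ from $t$ without removed steps
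corresponds to a $\PP'$-path $u'$ through the same threads. Let $W(u)=W'(u')$ for these
paths, and $W(u)=0$ for all others. Consider a move at the end of a path without removed
steps. In Case (1), either all its steps are removed, or it has the same outcomes as the
corresponding move of $\PP'$. In Case (2), the steps that are not removed lead exactly to
the threads in the outcomes of the corresponding move of $\PP'$. So $W$ is a weighting
w.r.t.\ $\PP$, and $u$ has the same load as $u'$. Hence, the infinite chains from $t$
without removed steps form a negligible set.

Now let $c$ be a call. There are only countably many finite paths from $c^\#$. By (i) and
(ii), the infinite chains from $c^\#$ with finitely many removed steps form a negligible
set. The others do so by assumption. By (i), $c^\#$ has a certificate, and $\PP$ is iAST by
Thm.~\ref{thm:main}(c). The last claim of Thm.~\ref{thm:proc} is the other direction of
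Thm.~\ref{thm:main}(c).

In Cor.~\ref{cor:rp}, an ordinary chain with infinitely many removed steps would give an
infinite $\succ$-decreasing sequence. So Case (2) applies with $W=0$. \qed

\subsection{Proof of Thm.~\ref{thm:incomplete}}

By Ex.~\ref{ex:har2}, $\Rh$ is iAST. We give a property of ADP problems that implies the
presence of annotations, holds for $\DP(\Rh)$, and is passed on by each of the nine
processors to at least one resulting problem.

Up to annotations, a \emph{walker of level $m\ge2$} is either a term $\fs g(a,m-a)$ with
$0\le a\le m$, which has the \emph{stake} $a$, or the numeral $m$, which has the stake
$m$. We write $\stake(w)$ for the stake of $w$. An ADP problem $\PP$ is \emph{hard} if the
following holds.
\begin{itemize}
\item[(H1)] All left-hand sides of $\PP$ are instances of left-hand sides of $\Rh$. Up to
  annotations, $\PP$ contains \eqref{r2} and \eqref{r3} with the flag $\fs{true}$.
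\item[(H2)] Whenever an ADP of $\PP$ rewrites a walker, all resulting terms are walkers of
  the same level, and the expected stake is unchanged.
\item[(H3)] For all large $n$, some ADP $\alpha_n\in\PP$ has an instance
  $\alpha_n\sigma_n$ of the form
  \[
  \fs f(n)\to\{\tfrac12:\fs 0\}\cup\{\,p_j:\fs d(\fs F(n+1),\fs F(n+1),h_j(w_j))\mid
  j\in J\,\}.
  \]
  Here, the $w_j$ are walkers of level $n+1$ with $\sum_jp_j\cdot\stake(w_j)=1$. Moreover,
  $h_j\in\{\fs f,\fs F\}$, and $h_j=\fs F$ whenever $\stake(w_j)>0$.
\end{itemize}
Clearly, $\DP(\Rh)$ is hard. Let $\PP$ be hard and let $n$ be large. The substitution
$\sigma_n$ maps the variables of $\alpha_n$ to numerals, so all defined and annotated
symbols in $\alpha_n\sigma_n$ stem from $\alpha_n$ itself. We call the annotations demanded
by (H3) \emph{required}. By (H1), every walker of level $n+1$ with a positive stake
rewrites to $n+1$ by innermost steps with $\np(\PP)$. Erasing annotations affects neither
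(H1) nor (H2).

\smallskip\noindent\emph{Dependency graph.} There is an edge from $\alpha_n$ to
$\alpha_{n+1}$. As the graph is finite, all $\alpha_n$ with large $n$ lie in one strongly
connected component. The problem for this component is hard.

\smallskip\noindent\emph{Usable terms.} Under $\sigma_n$, each subterm with a required
annotation rewrites to $\fs F(n+1)$. This is an annotated instance of the left-hand side
of $\alpha_{n+1}$, and $\alpha_{n+1}$ contains annotations. So these subterms are usable
and keep their annotations.

\smallskip\noindent\emph{Usable rules.} Let $p$ be the least probability in $\PP$. If all
$w_j$ with a positive stake were numerals, then (H3) would give $1\ge p\cdot(n+1)$, which
is false for large $n$. So $\fs g$ (or $\fs G$) occurs below an annotation in $\alpha_n$.
Hence, all $\fs g$-ADPs with the flag $\fs{true}$ are usable and keep their flag.

\smallskip\noindent\emph{Probability removal} is not applicable, due to \eqref{r2}.

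\smallskip\noindent\emph{Reduction pair.} Let $[\cdot]$ satisfy (M1)--(M3) and let
$v_m=[\fs F(m)]$. By (H1) and (M1), the function $a\mapsto[\fs F(\fs g(a,m-a))]$ is
concave on $\{0,\ldots,m\}$, and it is at least $v_m$ at $a=m$. As it is non-negative, we
get $[\fs F(\flat(w))]\ge\stake(w)\cdot v_m/m$ for every walker $w$ of level $m$. Applying
(M2) to $\alpha_n\sigma_n$ and using $\sum_{j\in J}p_j=\frac12$ gives
\[
v_n\ \ge\ \sum\nolimits_{j\in J}p_j\cdot\Bigl(2+\frac{\stake(w_j)}{n+1}\Bigr)\cdot v_{n+1}
\ =\ \Bigl(1+\frac1{n+1}\Bigr)\cdot v_{n+1}.
\]
Since the $v_n$ are natural numbers, we have $v_n=0$ for all large $n$. By (M3), the
corresponding $\alpha_n$ keep their annotations.

\smallskip
Each of the four transformations replaces one ADP $\beta$ by a copy with the same flag and
possibly fewer annotations, and by further ADPs. These are instances of $\beta$, or they
result from $\beta$ by rewriting in a right-hand side with an ADP of $\PP$. So (H1) is
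preserved. The same holds for (H2), since a walker can only be rewritten at its root, so
that a rewritten ADP combines steps that satisfy (H2). For (H3), we must replace
$\alpha_n$ if $\alpha_n=\beta$. Below we use that a term has only normal forms as proper
subterms if one of its instances does.

\smallskip\noindent\emph{Rewriting.} The processor rewrites a subterm without annotations,
using an ADP with the flag $\fs{true}$. Under $\sigma_n$, this subterm becomes a redex in
some term $\fs d(\fs F(n+1),\fs F(n+1),h_j(w_j))$. If $h_j=\fs f$, then $w_j$ has the root
$\fs g$ or $\fs G$, so $h_j(w_j)$ is not a redex by (H1). Thus, the redex is $w_j$. By
(H2), the rewritten ADP can serve as $\alpha_n$.

\smallskip\noindent\emph{Instantiation and forward instantiation.} Some $t^\#$ with
$t\sub r$, for a right-hand side $r$ of $\alpha_{n-1}$, has the instance $\fs F(n)$. So
does the annotated left-hand side of $\beta$. Hence, after renaming variables apart, they
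unify, and this remains true if subterms are replaced by fresh variables. Instantiation
therefore adds an ADP $\beta\delta$ that has $\beta\sigma_n$ as an instance. For forward
instantiation, the same argument applies to a subterm of $\beta$ with the instance
$\fs F(n+1)$ and to the left-hand side of $\alpha_{n+1}$.

\smallskip\noindent\emph{Rule overlap instantiation.} The processor adds
$\beta\delta_1,\ldots,\beta\delta_d$ for the narrowing substitutions $\delta_i$ of a chosen
subterm. In the copy of $\beta$, it erases the annotation of a subterm $t'$ only if every
narrowing substitution of $t'$ is an instance of some $\delta_i$. If $\beta\sigma_n$ is an
instance of some $\beta\delta_i$, then we are done. Otherwise, let $t'$ have a required
annotation. At a non-variable position of $t'$, the term $\flat(t')\sigma_n$ contains a
call, namely $\fs f(n+1)$ or a walker $\fs g(a,b)$ with $a>0$. So $t'$ has a narrowing
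substitution $\delta$ such that $\beta\sigma_n$ is an instance of $\beta\delta$. Then
$\delta$ is not an instance of any $\delta_i$. Hence, the copy of $\beta$ keeps all
required annotations and can serve as $\alpha_n$. \qed

\subsection{Proof of Thm.~\ref{thm:nested}}

By \cite[Thm.~22]{KFG24}, a non-overlapping PTRS is iAST iff leftmost-innermost evaluation
of every term terminates with probability~1. In this proof, ``evaluation'' refers to this
strategy, which leaves no non-deterministic choice. Let $q_c(e)$ be the probability that
the evaluation of the call $c$ ends in the normal form $e$.

The evaluation of $f(s_1,\ldots,s_n)$ normalizes $s_1,\ldots,s_n$ in turn and then
evaluates the resulting term, which is a normal form or a call. By induction on terms, this
has two consequences. First,
\begin{equation}\label{eq:total}
\textstyle\R\text{ is iAST}\quad\text{iff}\quad\sum_eq_c(e)=1\text{ for all calls }c.
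\end{equation}
Second, a terminating evaluation of a term $s$ corresponds bijectively to a valuation
$\rho$ of $s$ together with an evaluation of $c_\pi$ to $\rho(\pi)$ for each call position
$\pi$. Its probability is the product of their probabilities. Thus, $q$ satisfies
\eqref{eq:model}. If $\R$ is iAST, then $q$ is a model by \eqref{eq:total}.

Now let $\mu$ be any model. The labeled calls form a branching system without $\rr$-moves,
where we give each state the size~1. Each state has exactly one move. Performing all moves
independently, starting in $(c,e)$, yields a random \emph{family tree}.

By repeating the decomposition above, the evaluations of $c$ to $e$ correspond bijectively
to the finite trees of the following kind. Each node carries a pair $(c',e')$, where the
root carries $(c,e)$, and a summand $(j,\rho)$ of \eqref{eq:model} for $c'$ and $e'$. Its
children carry the pairs $(c_\pi,\rho(\pi))$ for the call positions of $\rho$. The
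probability of the evaluation is the product of the $p_j$ over all nodes. By
\eqref{eq:model} and induction from the leaves, we have $\mu(\rho)>0$ and $\mu_{c'}(e')>0$
at every node. Hence, $q_c(e)=0$ if $\mu_c(e)=0$. Otherwise, these trees are exactly the
finite family trees of $(c,e)$. As a family tree, such a tree has the probability
\[
\prod_{\text{nodes}}\frac{p_j\cdot\mu(\rho)}{\mu_{c'}(e')}\ =\
\frac1{\mu_c(e)}\cdot\prod_{\text{nodes}}p_j,
\]
because $\mu(\rho)$ is the product of the denominators of the children. So the family tree
of $(c,e)$ is finite with probability $q_c(e)/\mu_c(e)$. Since $\sum_e\mu_c(e)=1$,
\eqref{eq:total} shows that $\R$ is iAST iff the family tree of every labeled call is
almost surely finite.

It remains to apply Lemma~\ref{lem:cert}. Suppose that $(c,e)$ has a certificate, and
consider the run tree that always replaces the first entry, until the list is empty. It
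reaches a leaf with probability~1, and it does so exactly if the family tree is finite.
Conversely, suppose that the family tree is almost surely finite. The random branch of any
run tree without idle nodes can be generated by sampling the family tree in advance and
reading off one of its nodes per move. So this branch is almost surely finite, and $(c,e)$
has a certificate. \qed

\end{document}
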